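\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,dsfont}
\usepackage{algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Poi}{\operatorname{Poi}}

\begin{document}

\title{When Connectivity Hurts: The Tracking Time of Clique-Tiled Gossip Networks with Noisy Anonymous Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the $n$ nodes of a gossip network can track a continuous-time Markov source under the best possible protocol. Source pushes are error-free and no more frequent per node than gossip. Gossip links are noisy and anonymous: each packet passes through a finite channel with positive transition probabilities, the receiver does not learn the sender, and the sender is not notified. We define an explicit \emph{tracking time} $\tau$ in terms of the rates, the noise level, the minimum degree $d$, and the growth of balls around a node. On every connected graph, no protocol asymptotically beats a constant guess when the source changes much faster than $1/\tau$. We then consider \emph{clique-tiled} graphs, which include bounded-degree graphs, generalized rings, tori of any communication range, and the fully-connected network. There, a protocol with a common clock and shared randomness attains $\tau$ up to a factor $O(1+\log n/d)$ and an additive $O(\log^4 n)$ gossip times. This holds for every fixed nontrivial channel, and uniformly over binary symmetric channels with crossover probability at most $1/4$. For fixed rates and a fixed channel, added connectivity can therefore be polynomially harmful. As the degree of a generalized ring grows, the exponent of $\tau$ falls from $1/2$ to $1/3$, rises to $2/5$, and falls back to $1/3$. Over all topologies of minimum degree at least $d\ge\log^3 n$, the best tracking time has order $d\log(2n/d^3)$ up to $d=n^{1/3}$, and order $n^{1/3}$ beyond.
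\end{abstract}

\begin{IEEEkeywords}
information accuracy, gossip networks, noisy links, Markov sources, network topology
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Sensor fields and vehicle fleets often have to follow a changing quantity that only a few of their members have observed recently. Gossiping spreads these observations without routing. Its performance is usually measured by the \emph{age of information} (AoI) or by the version age \cite{YatesGossip}. The age scales as $\log n$ in a fully-connected (FC) network of $n$ nodes \cite{YatesGossip} and as $\sqrt n$ on a ring \cite{Buyukates}. It is $O(n^{1/3})$ on a grid \cite{Grid}, and $O(n^{(1-\alpha)/2})$ on a generalized ring of degree about $n^\alpha$, $0<\alpha<1$ \cite{Rings}. Maranzatto and Michelen \cite{MM} showed that on any bounded-degree graph its order is the smallest $r$ with $rV(r)\ge n$, where $V(r)$ is the size of the ball of radius $r$. These results support the view that better-connected networks are better informed \cite{Survey}.

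What a node ultimately needs is the correct state of the source. Tekez, Bastopcu, and Gezici \cite{TBG} computed the probability of holding that state, the \emph{accuracy}, for a continuous-time Markov chain (CTMC) source. They considered an error-free FC network whose nodes keep the freshest packet. They found source pushes to be more valuable than gossip, and left general topologies and general acceptance rules for future work. Corrupted packets are studied in \cite{Mutations} and \cite{Degradation}. In both works the acceptance rule is prescribed and the version numbers arrive intact, and \cite{Degradation} again finds the FC network superior to the ring. This leaves open what a network can achieve when every part of a packet may be corrupted and the nodes are free to combat the noise in any way.

The closest results on this question concern the spreading of one static bit on the complete graph. Logarithmic time suffices if silence is observed without error \cite{Breathe}. If every observation is noisy, Boczkowski, Feinerman, Korman, and Natale \cite{BFKN} give a lower bound of order $n$, and of order $n^{1/3}$ when the source can be recognized reliably. Protocols within a logarithmic factor of the first bound appear in \cite{Clementi,DArchivio}. These bounds do not address the role of the topology.

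We determine that role for a broad class of networks with noisy anonymous links. Let $\lambda$ be the gossip rate, $\mu\le\lambda$ the push rate per node, $\delta$ the noise level of the channel, and $d$ the minimum degree. The \emph{tracking time} $\tau_i$ of node $i$ is the smallest $T>0$ such that
\begin{align}
\mu T\,V_i(\lambda T)&\ge 1,\label{eq:fresh}\\
(\mu T)^2\,d\,V_i(\lambda T)\bigl(e^{\lambda T/(\delta d)}-1\bigr)&\ge 1,\label{eq:detect}
\end{align}
where $V_i(r)$ is the number of nodes within distance $r$ of node $i$. Condition \eqref{eq:fresh} is the freshness condition of \cite{MM}: a push must land within reach. Condition \eqref{eq:detect} requires the recipients of these pushes to be detectable in the noise, although no one else knows where they are.

Our contributions are as follows. $(i)$ We prove that $\tau_i$ limits every protocol on every connected graph. If the transition rate $q$ of the source satisfies $q\tau_i\to\infty$, node $i$ can asymptotically do no better than a constant guess (Theorem~\ref{thm:converse}). $(ii)$ For clique-tiled graphs and channels with two well-separated inputs (Definitions~\ref{def:tiled} and~\ref{def:channel}), we give a protocol that attains $\tau_i$ up to a factor $O(1+\log n/d)$ and an additive $O(\log^4 n/\lambda)$ (Theorem~\ref{thm:protocol}). It uses a common clock, shared randomness, and knowledge of the graph. In this class, if $d\ge\log n$ and $\lambda\tau_i\ge\log^4n$, the optimal accuracy tends to one \emph{if and only if} $q\tau_i\to0$. $(iii)$ For fixed rates and a fixed channel, we find the exact tracking exponent of generalized rings and tori, which is not monotone in the degree. $(iv)$ In the same regime, we find the best tracking time over all topologies of minimum degree at least $d\ge\log^3n$, up to constants. $(v)$ We show that a noise-limited FC network depends on $\lambda$ and the total push rate $\lambda_s=n\mu$ through $\lambda\lambda_s^2$, up to constants.

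The proofs draw on several known ideas. Pooling the observations of all nodes is used in \cite{BFKN}, and counting causal paths in \cite{MM}. Truncated second moments and counts of threshold crossings come from sparse mixture detection \cite{Ingster,DJ}. The protocol builds on bias amplification \cite{Breathe,Clementi,DArchivio}, Rabin's common coin \cite{Rabin}, and von Neumann's multiplexing \cite{vN}.

\section{System Model and Problem Formulation}\label{sec:model}

The source $Q(t)\in\{1,\ldots,M\}$, $M\ge2$, is a stationary irreducible CTMC with generator $q\mathbf Q$ and stationary distribution $\pi$. The matrix $\mathbf Q$ is fixed and normalized so that $q$ is the mean number of transitions per unit time. We write $\pi_{\max}=\max_a\pi_a$. Logarithms are natural.

The network is a connected undirected graph $G$ on $n\ge2$ nodes, with minimum degree $d$ and maximum degree $D$. The set of neighbors of node $j$ is $\mathcal N_j$. The source pushes its current state to each node according to a Poisson process of rate $\mu=\lambda_s/n$. Pushes are error-free and are recognized as coming from the source. For each ordered pair $(u,j)$ of neighbors, gossip events form a Poisson process of rate $\lambda/D$. All these processes and the source are independent. On the FC network these are the rates of \cite{TBG}. We assume $\mu\le\lambda$ throughout.

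Node $u$ holds an outgoing packet $x_u(t)$ from a finite alphabet. At a gossip event $(u,j)$, node $j$ observes an output $y$ drawn from $W(\cdot\,|x_u(t))$, where $W$ is a finite memoryless channel with positive entries. Links are \emph{anonymous}: node $j$ sees only $y$ and the time of the event, and node $u$ sees nothing. Any version number or address is thus part of the packet and is exposed to the noise. The \emph{noise level} is $\delta\triangleq\min\{1,1/\kappa\}$, where
\begin{equation}\label{eq:kappa}
\kappa\triangleq\max_{x,x',x''}\sum_y\frac{\bigl(W(y|x)-W(y|x')\bigr)^2}{W(y|x'')}.
\end{equation}
A binary symmetric channel (BSC) with crossover probability $0<\epsilon\le1/4$ has $\delta=\epsilon(1-\epsilon)/(1-2\epsilon)^2\in[\epsilon,3\epsilon]$.

A \emph{protocol} specifies the packet $x_i(t)$ and the estimate $S_i(t)$ of each node $i$. Both are measurable functions of $t$, of everything the node has received before $t$, and of an independent random seed shared by all nodes. The functions may depend on $i$, on $G$, and on all parameters. Acceptance rules with bounded version counters, voting rules, and codes are all special cases. The accuracy and the optimal accuracy of node $i$ are
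\begin{equation}
c_i(t)\triangleq\PP\bigl(S_i(t)=Q(t)\bigr),\quad
c_i^*\triangleq\sup\,\liminf_{t\to\infty}c_i(t),
\end{equation}
where the supremum is over all protocols.

The left-hand sides of \eqref{eq:fresh} and \eqref{eq:detect} are nondecreasing and right-continuous in $T$. The first condition fails for $T<1/\lambda$, and both hold at $T=1/\mu$. Hence $\tau_i$ is well defined and
\begin{equation}\label{eq:range}
1/\lambda\le\tau_i\le1/\mu .
\end{equation}

Finally, the error of the best prediction of the source $T$ time units ahead is
\begin{equation}
\varphi(T)\triangleq1-\sum_a\pi_a\max_{a'}\PP\bigl(Q(T)=a'\,|\,Q(0)=a\bigr).
\end{equation}
It is a function of $qT$, and it is nondecreasing by the Markov property. Moreover, $\varphi(T)\sim qT$ as $qT\to0$, and $\varphi(T)\to1-\pi_{\max}$ as $qT\to\infty$.

\section{A Converse for General Networks}\label{sec:converse}

We first show that the last $T\ll\tau_i$ time units of the source have almost no effect on the estimate of node $i$. Total variation distance is denoted by $d_{\rm TV}$.

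\begin{lemma}\label{lem:blind}
Fix a protocol, a node $i$, and $t\ge T>0$. Let $\mathcal F$ be generated by the seed and the history of the whole system up to time $t-T$. There is an $\mathcal F$-measurable distribution $\nu$ on $\{1,\ldots,M\}$ such that the law of $S_i(t)$, given $\mathcal F$ and the entire path of the source, is within total variation distance $5T/\tau_i$ of $\nu$.
\end{lemma}

\begin{proof}
Rescale time so that $\lambda=1$, and condition throughout on $\mathcal F$ and the source path. Fix $0<T_1<\tau_i$ and let $\theta=T/T_1$. It suffices to prove the bound $5\theta$ with a $\nu$ that does not depend on $T_1$, and we may assume $\theta\le1/5$. Let $\mathcal B$ be the ball of radius $T_1$ around $i$, and let $V=|\mathcal B|$. We call $(t-T,t]$ the window.

\emph{Step 1: Distant pushes.} Delete the pushes to nodes outside $\mathcal B$ during the window, keeping all other randomness. This can change $S_i(t)$ only if the window contains a time-ordered chain of $k=\lfloor T_1\rfloor+1$ gossip events ending at $i$. The expected number of such chains is at most
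\begin{equation}\label{eq:cone}
D^k\,\frac{(T/D)^k}{k!}\le\Bigl(\frac{eT}{k}\Bigr)^k\le e\theta .
\end{equation}
We work with the modified system from now on.

\emph{Step 2: The transcript.} The \emph{transcript} lists the time, the receiver, and the channel output of every gossip event in the window. Let $\xi$ be the realization of the pushes in the window, and let $U\subseteq\mathcal B$ be the set of their recipients. The nodes of $\mathcal B$ belong to $U$ independently with probability $p=1-e^{-\mu T}\le\mu T$.

Given $\xi$, the packet of node $u$ is a function $x^\xi_u(s)$ of the transcript before time $s$. Thus the transcript is a multivariate point process, with law $P_\xi$, in which node $j$ observes $y$ with intensity
\[
\rho^\xi_{j,y}(s)=\frac1D\sum_{u\in\mathcal N_j}W\bigl(y\,|\,x^\xi_u(s)\bigr).
\]
Write $\xi=\emptyset$ when there are no pushes. The law $P_\emptyset$ depends only on $\mathcal F$. For $u\notin U$, the packets $x_u^\xi$ and $x_u^\emptyset$ are the \emph{same function} of the transcript.

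We use the likelihood formula for point processes \cite{Jacod}. If $\rho$ is predictable, bounded, and bounded away from zero, the law with intensity $\rho$ has density
\[
\Lambda(\rho)=\exp\Bigl(-\!\int\!\sum_{j,y}(\rho_{j,y}-\rho^\emptyset_{j,y})\,ds\Bigr)\prod_{(s,j,y)}\frac{\rho_{j,y}(s)}{\rho^\emptyset_{j,y}(s)}
\]
with respect to $P_\emptyset$. Here the integral is over the window and the product is over the transcript. In particular, $\E_\emptyset[\Lambda(\rho)]=1$. Let $\Lambda_\xi=\Lambda(\rho^\xi)$. For two realizations $\xi,\xi'$, direct multiplication gives
\begin{align}
\Lambda_\xi\Lambda_{\xi'}&=\Lambda\bigl(\rho^\xi\rho^{\xi'}/\rho^\emptyset\bigr)\exp\Bigl(\int\sum_jI_j\,ds\Bigr),\label{eq:product}\\
I_j&\triangleq\sum_y\frac{(\rho^\xi_{j,y}-\rho^\emptyset_{j,y})(\rho^{\xi'}_{j,y}-\rho^\emptyset_{j,y})}{\rho^\emptyset_{j,y}}.\nonumber
\end{align}

The vector $\rho^\emptyset_{j,\cdot}$ is $|\mathcal N_j|/D$ times an average of rows of $W$. By \eqref{eq:kappa} and the convexity of $1/x$, every vector of the form $(W(\cdot|x)-W(\cdot|x'))/D$ has squared norm at most $1/(\delta D|\mathcal N_j|)$ under the weights $1/\rho^\emptyset_{j,y}$. The difference $\rho^\xi_{j,\cdot}-\rho^\emptyset_{j,\cdot}$ is a sum of $|U\cap\mathcal N_j|$ such vectors. By the Cauchy--Schwarz inequality,
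\[
I_j\le\frac{|U\cap\mathcal N_j|\,|U'\cap\mathcal N_j|}{\delta D|\mathcal N_j|},
\]
where $U'$ is the set of recipients in $\xi'$. This bound does not depend on the transcript, so \eqref{eq:product} yields
\begin{equation}\label{eq:overlap}
\E_\emptyset[\Lambda_\xi\Lambda_{\xi'}]\le\exp\Bigl(\eta\sum_{u\in U}\sum_{v\in U'}w_{uv}\Bigr),
\end{equation}
where
\[
\eta\triangleq\frac T{\delta d},\qquad w_{uv}\triangleq\frac dD\sum_{j\in\mathcal N_u\cap\mathcal N_v}\frac1{|\mathcal N_j|}.
\]
The protocol no longer appears on the right of \eqref{eq:overlap}. Note that $0\le w_{uv}\le1$ and $\sum_uw_{uv}=d|\mathcal N_v|/D\le d$.

\emph{Step 3: Averaging over the recipients.} Let $\bar P=\E_\xi[P_\xi]$. We claim that
\begin{equation}\label{eq:tv}
d_{\rm TV}(\bar P,P_\emptyset)\le\theta .
\end{equation}
If \eqref{eq:fresh} fails at $T_1$, then $\PP(U\neq\emptyset)\le\mu TV<\theta$, which proves the claim. Otherwise \eqref{eq:fresh} holds and \eqref{eq:detect} fails at $T_1$. Dividing the two inequalities gives $\mu T_1d\,(e^{\eta/\theta}-1)<1$. Since $p\le\theta\mu T_1$ and $e^\eta-1\le\theta(e^{\eta/\theta}-1)$, we obtain
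\begin{equation}\label{eq:small}
pd(e^\eta-1)\le\theta^2,\qquad p^2dV(e^\eta-1)\le\theta^3 .
\end{equation}
Define
\[
\Phi(U)\triangleq p\sum_{v\in\mathcal B}\Bigl[\exp\Bigl(\eta\sum_{u\in U}w_{uv}\Bigr)-1\Bigr].
\]
By $1+x\le e^x$, the average of the right-hand side of \eqref{eq:overlap} over an independent $U'$ is at most $e^{\Phi(U)}$. Also, $e^{\eta w}-1\le w(e^\eta-1)$ for $w\in[0,1]$, and $e^x-1\le2x$ for $x\in[0,1]$. Hence \eqref{eq:small} gives
\[
\E[\Phi]\le pV\bigl(e^{pd(e^\eta-1)}-1\bigr)\le2\theta^3 .
\]
Let $\zeta=\PP(\Phi>1)\le2\theta^3$ and $\tilde\Lambda=\E_\xi[\Lambda_\xi\mathds 1_{\{\Phi\le1\}}]$. Then $\E_\emptyset[\tilde\Lambda]=1-\zeta$ and
\[
\E_\emptyset[\tilde\Lambda^2]\le\E\bigl[e^\Phi\mathds 1_{\{\Phi\le1\}}\bigr]\le1-\zeta+2\E[\Phi].
\]
It follows that $\E_\emptyset[(\tilde\Lambda-1)^2]\le\zeta+2\E[\Phi]\le6\theta^3$. Therefore
$d_{\rm TV}(\bar P,P_\emptyset)\le\frac12(\sqrt6\,\theta^{3/2}+2\theta^3)\le\theta$,
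which is \eqref{eq:tv}.

\emph{Step 4: The estimate.} Let $\hat S$ be the estimate that node $i$ would compute from the transcript if it received no push in the window, and let $\nu$ be the law of $\hat S$ under $P_\emptyset$. By \eqref{eq:range}, $\PP(S_i(t)\ne\hat S)\le\mu T\le\theta$. Adding \eqref{eq:cone} and \eqref{eq:tv} gives a total distance of at most $(e+2)\theta<5\theta$.
\end{proof}

\begin{theorem}\label{thm:converse}
In the model of Section~\ref{sec:model}, for every connected graph, every protocol, and every node $i$,
\begin{align}
c_i(t)&\le1-\varphi(T)+5T/\tau_i, && t\ge T>0,\label{eq:conv1}\\
c_i(t)&\le1-\tfrac14\varphi(\tau_i/20), && t\ge\tau_i.\label{eq:conv2}
\end{align}
In particular, $c_i^*\to\pi_{\max}$ along any sequence of systems with $q\tau_i\to\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:blind}, the conditional probability of $S_i(t)=Q(t)$ is at most $\nu(Q(t))+5T/\tau_i$. Given $\mathcal F$, the law of $Q(t)$ depends only on $Q(t-T)$, so $\E[\nu(Q(t))]\le1-\varphi(T)$. This proves \eqref{eq:conv1}.

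At most one state has $\nu$-mass above $1/2$, and that state is $\mathcal F$-measurable. Hence $\nu(Q(t))\le1/2$ with probability at least $\varphi(T)$. For $T=\tau_i/20$, the conditional error probability on this event is at least $1/4$, which proves \eqref{eq:conv2}. For the last claim, take $T=\sqrt{\tau_i/q}$ in \eqref{eq:conv1} and note that a constant estimate attains $\pi_{\max}$.
\end{proof}

Intuitively, the ball around node $i$ contains about $V_i/d$ neighborhoods, each with $\mu Td$ recently updated nodes on average. One such node is heard by its neighbors with a combined signal-to-noise ratio of about $\lambda T/(\delta d)$. The left-hand side of \eqref{eq:detect} plays the role of the $\chi^2$-divergence between this sparse mixture and pure noise. We next show that many networks can extract this evidence, although they must collect it over the same noisy links.

\section{A Matching Protocol for Clique-Tiled Networks}\label{sec:protocol}

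Let $K\ge2$ be an integer.

\begin{definition}\label{def:tiled}
The graph $G$ is \emph{$K$-clique-tiled} if its nodes can be partitioned into \emph{cells} of size at least $D/K$, and there is a graph $H$ on the cells, of maximum degree at most $K$, such that: $i)$ distinct nodes in the same cell or in adjacent cells are neighbors in $G$, and $ii)$ neighbors in $G$ lie in cells at distance at most $K$ in $H$.
\end{definition}

Every graph with $D\le K$ qualifies, with single nodes as cells. So does the FC network, with one cell. Section~\ref{sec:insights} gives examples of intermediate degree. The large-scale geometry of $H$ is unrestricted.

\begin{definition}\label{def:channel}
The channel $W$ is \emph{$K$-separated} if there are inputs $\mathsf{off},\mathsf{on}$ and a set $\mathcal Y_1$ of outputs such that $w_0=W(\mathcal Y_1|\mathsf{off})$ and $w_1=W(\mathcal Y_1|\mathsf{on})$ satisfy $w_0\le K\delta$ and $w_1-w_0\ge1/K$.
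\end{definition}

We call a channel \emph{nontrivial} if it has two distinct rows. Every nontrivial channel is $K$-separated for some $K$, and every BSC with $0<\epsilon\le1/4$ is $2$-separated.

In this section both definitions are assumed to hold, and we set $\lambda=1$ in the lemmas and proofs. The symbols $c,C$ denote positive constants that depend only on $K$ and $M$ unless stated otherwise. We designate $m=\lceil D/K\rceil$ nodes of each cell as \emph{active}. A cell is a clique, so the cell of a minimum-degree node has at most $d+1$ nodes. Consequently $d/K\le m\le2d$, and every cell has at most $D+1\le4Kd$ nodes. We set
\[
\delta_0=K^3\delta,\qquad \ell=\lceil C_0\log n\rceil,\qquad\varepsilon_0=e^{-\ell/2}.
\]
The large constant $C_0$ is chosen last, and the constants in the lemmas do not depend on it. In particular, $\varepsilon_0\le1/(8n)$.

Bernstein's inequality states that a binomial or Poisson variable with mean at most $y$ exceeds its mean by $h$ with probability at most $\exp(-h^2/(2y+2h/3))$, and likewise for the lower tail. For such a variable $Y$ it gives
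\begin{equation}\label{eq:bern}
\PP\bigl(|Y-\E Y|\ge\psi(y)\bigr)\le2e^{-\ell},\quad\psi(y)\triangleq2\sqrt{\ell y}+\ell .
\end{equation}

\subsection{Communication Within and Between Cells}

All communication uses one operation, which we call a \emph{slot of strength $s$}.

\begin{lemma}\label{lem:slot}
Let each active node $j$ hold a level $u_j\in[0,1]$, and let $\bar u_A$ be the average level in cell $A$. In time $Cs$, for all cells $A$, each node of $A$ and of the cells adjacent to $A$ can obtain a $\Poi(s(\delta_0+\bar u_A))$ count. Given the levels, all counts are independent.
\end{lemma}

\begin{proof}
Color the cells with $K^{K+2}$ colors so that cells within distance $K+1$ receive different colors. Give each color an interval of length $sD/((w_1-w_0)m)\le K^2s$. An active node $j$ of that color holds $\mathsf{on}$ for a fraction $u_j$ of the interval. At all other times, and at all other nodes, the packet is $\mathsf{off}$.

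Consider a node $v$ in $A$ or in an adjacent cell, during the interval of $A$. Every other node of $A$ is its neighbor, and it has no neighbor in another cell of that color. The number of outputs in $\mathcal Y_1$ that it observes is therefore Poisson. The mean is $(s/m)\sum_{j\ne v}u_j$, summed over the active nodes of $A$, plus a known background of at most $K^2sw_0\le s\delta_0$. Node $v$ adds an independent Poisson variable that raises the background to $s\delta_0$ and, if $v$ is active in $A$, supplies its own term $su_v/m$. Different counts use different links or disjoint intervals, so they are independent.
\end{proof}

\subsection{Local Decisions}

The evidence about an updated node is spread over its whole cell, and a single count may carry almost none of it. The next lemma lets a cell test the \emph{sum} of its counts at the resolution of one standard deviation.

\begin{lemma}\label{lem:gate}
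Let $0\le k_0<k_1$ be integers with
\begin{equation}\label{eq:gatehyp}
k_1\ge m\delta_0,\qquad\omega\triangleq(k_1-k_0)^2/k_1\ge1/4 .
\end{equation}
Suppose that the active nodes of a cell hold i.i.d.\ Poisson counts with sum $N$. In time $C\ell^4$ they can compute one bit each, and these bits agree with probability at least $1-\varepsilon_0$. If $Z$ is the bit of the first active node, then $g(k)=\PP(Z=1\,|\,N=k)$ is nondecreasing, does not depend on the Poisson mean, and satisfies $g(k_0)\le\varepsilon_0$ and $g(k_1)\ge1-\varepsilon_0$. All cells can do this in parallel, with independent randomness.
\end{lemma}

\begin{proof}
Given their sum, i.i.d.\ Poisson counts are the occupancy numbers of that many balls thrown uniformly into $m$ bins. Hence $g$ does not depend on the mean. Every operation below is nondecreasing in the counts, and Poisson variables can be coupled monotonically in their means. Adding a ball thus shows that $g$ is nondecreasing.

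The procedure runs in stages. Each stage has deterministic thresholds $k_0,k_1$ satisfying \eqref{eq:gatehyp}, and counts $Y_j$ that are i.i.d.\ Poisson given the earlier stages. Call a stage \emph{low} if its sum is at most $k_0$, and \emph{high} if its sum is at least $k_1$. By monotonicity, it suffices to examine the sums $k_0$ and $k_1$. Let $y=k_1/m$ and $z=(k_1-k_0)/m$. If the sum is $k_r$, $r\in\{0,1\}$, then \eqref{eq:bern} gives
\begin{equation}\label{eq:typical}
|Y_j-k_r/m|<\psi(y)\quad\text{for all }j,
\end{equation}
except with probability $2me^{-\ell}$.

\emph{Final stage.} If $z>2\psi(y)$, node $j$ takes the bit $1$ exactly when $Y_j>(k_0+k_1)/(2m)$. Under \eqref{eq:typical}, all bits equal $r$. This case applies whenever $\omega=mz^2/y\ge36m\ell$, because then $z\ge6\sqrt{\ell y}$ and $z\ge z^2/y\ge36\ell$.

\emph{Amplifying stage.} If $z\le2\psi(y)$, set $J=4\psi(y)$ and $y_0=\max\{0,k_0/m-\psi(y)\}$. Node $j$ uses the level $(Y_j-y_0)/J$, clipped to $[0,1]$, in a slot of strength $s=400\cdot288K^3\ell^3$. Under \eqref{eq:typical} no level is clipped, so the average level is exactly
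\[
\bar u_r=(k_r/m-y_0)/J\le\min\{1,y/J\}.
\]
The new counts then have a $\Poi(x_r)$ sum, where $x_r=ms(\delta_0+\bar u_r)$.

We have $J\le12\sqrt{\ell y}$ if $y\ge\ell$, and $J\le12\ell$ otherwise. Since $\delta_0\le\min\{K^3,y\}$, both cases give $J^2(\delta_0+\bar u_1)\le288K^3\ell^2y$. The gap $\Gamma=x_1-x_0=msz/J$ therefore satisfies
\[
\frac{\Gamma^2}{x_1}=\frac{msz^2}{J^2(\delta_0+\bar u_1)}\ge400\ell\omega\ge100\ell .
\]
Hence $\Gamma\ge10\sqrt{\ell x_1}$ and $\Gamma\ge100\ell$, so that $\psi(x_1)<\Gamma/3$. The next stage uses the thresholds
\[
k_0'=\lfloor x_0+\Gamma/3\rfloor,\qquad k_1'=\lceil x_1-\Gamma/3\rceil .
\]
By \eqref{eq:bern}, a low stage is followed by a low stage, and a high stage by a high stage, except with probability $(2m+2)e^{-\ell}$. Moreover, $m\delta_0\le x_0\le k_1'\le x_1$ and $\omega'\ge\Gamma^2/(9x_1)\ge2\omega$. Thus \eqref{eq:gatehyp} is preserved, and the final stage is reached after at most $\lceil\log_2(144m\ell)\rceil\le\ell$ amplifying stages.

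\emph{Agreement.} If the initial sum lies between the thresholds, the bits may still differ. We therefore add $\ell$ rounds. In each round the bits serve as levels in a slot of strength $10^4K^3\ell$. By \eqref{eq:bern}, each node learns the fraction of ones to within $1/10$, except with probability $2e^{-\ell}$. Its new bit indicates whether this estimate exceeds a threshold drawn uniformly from $\{1/3,2/3\}$. The threshold is common to the cell and independent across cells and rounds.

One of the two thresholds is at distance at least $1/6$ from the true fraction. So, as long as the estimates are accurate, each round produces agreement with probability at least $1/2$, and a common bit never changes. The total probability of all exceptions in the proof is at most $2^{-\ell}+Cm\ell e^{-\ell}\le\varepsilon_0$.
\end{proof}

We now relate this test to the tracking time. Fix $T\in[1,1/\mu]$ such that some node has $\tau_i\le T$. Let $V_*$ be the smallest real number that satisfies \eqref{eq:fresh} and \eqref{eq:detect} in place of $V_i(T)$. Then $V_*\le n$, and $\tau_i\le T$ if and only if $V_i(T)\ge V_*$. Set
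\[
L=\Bigl\lceil\frac{V_*}{4Kd}\Bigr\rceil,\quad p=1-e^{-\mu T},\quad\gamma=pm,\quad\eta=\frac T{\delta d}.
\]
Since $\gamma\ge\mu Td/(2K)$, the two conditions imply
\begin{equation}\label{eq:budget}
1\le L\le n,\quad L\gamma\ge\frac1{8K^2},\quad L\gamma^2(e^\eta-1)\ge\frac1{16K^3}.
\end{equation}

\begin{lemma}\label{lem:test}
Suppose that some active nodes are marked, and each knows its own mark. There is a \emph{local test} of duration $C(T+\ell^4)$ that gives each cell a bit $Z$, on which its active nodes agree with probability at least $1-\varepsilon_0$. Let $f_0=\PP(Z=1)$ when there are no marks, and $f_1=\PP(Z=1)$ when nodes are marked independently with probability $p$. In both cases the bits of different cells are independent. Moreover, $f_1>f_0$ and
\begin{equation}\label{eq:snr}
L(f_1-f_0)^2\ge cf_1 .
\end{equation}
\end{lemma}

\begin{proof}
Marked nodes use level $1$, and the others level $0$, in a slot of strength $\beta=128K^3(T+\ell)$. If a cell has $X$ marks, the sum of the counts of its active nodes is $\Poi(b+\beta X)$, where $b=\beta m\delta_0$. Define
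\[
\sigma\triangleq\beta^2/b=\beta/(m\delta_0)\ge64\eta .
\]
Let $h=\beta/4$ if $\sigma\ge64$, and $h=\sqrt b$ otherwise. In both cases $h\ge\max\{1,\sqrt b\}$. Hence $k_0=\lfloor b+h\rfloor$ and $k_1=\lceil b+2h\rceil\le4h^2$ satisfy \eqref{eq:gatehyp}, and we apply Lemma~\ref{lem:gate}. The function $F(x)=\E[g(\Poi(x))]$ is nondecreasing. We have $f_0=F(b)$ and $f_1=\E[F(b+\beta X)]$, where $X$ is binomial with parameters $m$ and $p$. Let $\Delta=f_1-f_0$.

\emph{Case 1: $\sigma\ge64$.} Chebyshev's inequality gives
\begin{align*}
F(b)&\le16/\sigma+\varepsilon_0\le1/2,\\
F(b+\beta)&\ge1-4/\sigma-4/\beta-\varepsilon_0\ge3/4 .
\end{align*}
Thus $\Delta\ge\PP(X\ge1)/4\ge\min\{1,\gamma\}/8$. Bernstein's inequality gives
\[
f_0\le\max\{e^{-\sigma/64},e^{-3\beta/16}\}+\varepsilon_0\le e^{-\eta}+2\varepsilon_0 ,
\]
so $f_1\le\Delta+e^{-\eta}+2\varepsilon_0$. We compare each term with $L\Delta^2$ using \eqref{eq:budget}. First, $L\Delta\ge c$, so $L\Delta^2\ge c\Delta$. Second, $L\Delta^2\ge\min\{1,L\gamma^2\}/64\ge ce^{-\eta}$. Third, $L\Delta^2=(L\Delta)^2/L\ge c/n\ge c\varepsilon_0$. This proves \eqref{eq:snr}.

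\emph{Case 2: $\sigma<64$.} Here $b>\beta^2/64\ge64$. For $x\in[b,b+\sqrt b]$ and $k_0\le k<k_1$ we have $|k-x|\le2\sqrt b$, so Stirling's formula gives $\PP(\Poi(x)=k)\ge c/\sqrt b$. Since $g$ is nondecreasing and $g(k_1)-g(k_0)\ge3/4$,
\[
F'(x)=\sum_k\PP(\Poi(x)=k)\bigl(g(k+1)-g(k)\bigr)\ge\frac c{\sqrt b}
\]
on this interval. Hence $F(b+\beta X)-F(b)\ge c\min\{1,X\sqrt\sigma\}$. Using $1-e^{-x}\ge x/9$ on $[0,8]$, we get
\[
\Delta\ge c\bigl(1-\E[e^{-X\sqrt\sigma}]\bigr)\ge c\bigl(1-e^{-\gamma\sqrt\sigma/9}\bigr).
\]
Therefore $L\Delta^2\ge c\min\{1,L\gamma^2\sigma\}$. As $\eta\le\sigma/64<1$, we have $\sigma\ge2\eta\ge e^\eta-1$. By \eqref{eq:budget}, $L\Delta^2\ge c\ge cf_1$.
\end{proof}

In the first case a cell can hear a single updated node, and the difficulty is to keep false alarms rare. In the second, a single updated node only biases the bit of its cell. In either case, \eqref{eq:snr} says that $O(L)$ bits suffice to tell whether there were any marks.

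\subsection{Aggregation Across Cells}

To add these bits, we let each cell act as a reliable finite-state machine.

\begin{lemma}\label{lem:machine}
Let each cell have a state of $B$ bits. At each step, its new state is a function of its own state and those of the adjacent cells, and this function may depend on the cell and the step. Suppose that each active node knows the initial state of its cell. Then every node can learn the state of its cell after $k$ steps in time $C(k(1+\ell/m)+\ell)$, except with total probability $n(k+1)e^{-\ell}$. Here $C$ also depends on $B$.
\end{lemma}

\begin{proof}
Each active node keeps a copy of the state of its cell. Call a cell \emph{sound} if at most $m/10$ of its copies are wrong. One step uses $B$ slots of strength $s=C_1(1+\ell/m)$, with the bits of the copies as levels. A node decodes each bit of its own cell and of the adjacent cells by comparing its count with $s(\delta_0+1/2)$. It then computes its new copy.

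If all cells are sound, every average level is within $1/10$ of the true bit. By Bernstein's inequality, each new copy is wrong with probability at most $p_{\rm e}=B(K+1)e^{-cs}$, independently across nodes given the past. A given cell thus becomes unsound with probability at most $2^mp_{\rm e}^{m/10}$, which is at most $e^{-\ell}$ for large $C_1$. After the last step, $B$ slots of strength $C_1\ell$ give each node the state of its cell with error probability at most $e^{-\ell}$. A union bound completes the proof.
\end{proof}

Let $r=\min\{n,\lceil KT\rceil\}$. Call a cell \emph{eligible} if its ball of radius $r$ in $H$ contains at least $L$ cells. If $\tau_i\le T$, then the cell of node $i$ is eligible. Indeed, its ball covers the at least $V_*$ nodes within distance $T$ of $i$, and a cell has at most $4Kd$ nodes.

Choose a maximal family of eligible cells whose balls are disjoint, and call them \emph{centers}. Every eligible cell is within distance $2r$ of a center. In the ball of each center, fix $L$ \emph{reporting} cells and a breadth-first tree rooted at the center. The protocol repeats Algorithm~\ref{alg:epoch} with fresh randomness, where $R$ is a constant chosen below.

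\begin{algorithm}[t]
\caption{One Epoch of the Tracking Protocol}\label{alg:epoch}
\begin{algorithmic}[1]
\State Record pushes during $R$ consecutive windows of length $T$.
\For{each source state $a=1,\ldots,M$}
\State For each window, mark the active nodes that received a push with content $a$ in it, and run the local test.
\State Each center adds the $RL$ bits of its reporting cells. It accepts $a$ if the sum is at least $RL(f_0+f_1)/2$.
\State Each cell within distance $2r$ of a center copies the decision of a fixed nearest center.
\EndFor
\State Each node guesses the accepted state if there is exactly one, and state $1$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:protocol}
In the model of Section~\ref{sec:model}, let $G$ be $K$-clique-tiled and let $W$ be $K$-separated. For $T>0$, define
\[
\hat T\triangleq\Bigl(1+\frac{\log n}d\Bigr)T+\frac{\log^4n}\lambda .
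\]
There is a protocol under which every node $i$ with $\tau_i\le T$ satisfies, for all sufficiently large $t$,
\begin{equation}\label{eq:ach}
1-c_i(t)\le C\,q\hat T\,\log\Bigl(2+\frac1{q\hat T}\Bigr),
\end{equation}
where $C$ depends only on $K$ and $M$.
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:ach} increases with $T$. By \eqref{eq:range}, we may thus assume that $1\le T\le1/\mu$ and that some node has $\tau_i\le T$.

We first express the addition and copying steps as a finite-state computation. Numbers move up each tree in binary, least significant digit first. Each cell has a carry, initially the sum of its $R$ bits if it is reporting and zero otherwise. At step $r-k+j$, a cell at depth $k$ adds the $j$th digits of its children to its carry. It outputs the parity as its own $j$th digit and keeps half of the total, rounded down. The carry never exceeds $R+K$.

The sum is at most $Rn$, so it has at most $\ell$ digits. The center compares it with the integer $\lceil RL(f_0+f_1)/2\rceil$ using one flag, which is overwritten whenever the two current digits differ. The decision then moves along a shortest-path forest for $2r$ steps. The computation takes $3r+\ell$ steps, and its state size depends only on $K$ and $R$, so Lemma~\ref{lem:machine} applies. Since $r\le2KT$ and $m\ge d/K$, an epoch has a deterministic length of at most $C\hat T$.

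Now condition on a source path that is constant during an epoch. For the true state, the marks are independent with probability $p$. For every other state there are no marks. By Chebyshev's inequality and \eqref{eq:snr}, the sum of the bits $Z$ assigned to a given center is on the wrong side of the threshold with probability at most
\[
\frac{4f_1}{RL(f_1-f_0)^2}\le\frac1{8M}
\]
when $R$ is a large enough constant. The probability that some cell disagrees on a bit, or that some application of Lemma~\ref{lem:machine} fails, is at most
\[
MRn\varepsilon_0+Mn(3n+\ell+1)e^{-\ell}\le1/8
\]
when $C_0$ is large enough. Hence a node with $\tau_i\le T$ guesses correctly with probability at least $3/4$.

Let $S_i(t)$ be the most frequent guess of node $i$ in the last $k$ completed epochs. The source makes a transition between the start of these epochs and time $t$ with probability at most $C(k+1)q\hat T$. Given a path with no such transition, the $k$ guesses are independent. By Hoeffding's inequality, the estimate is then wrong with probability at most $e^{-k/8}$. Taking $k=\lceil8\log(2+1/(q\hat T))\rceil$ proves \eqref{eq:ach}.
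\end{proof}

The two theorems together identify $q\tau_i$ as the parameter that governs accuracy.

\begin{corollary}\label{cor:threshold}
Under the assumptions of Theorem~\ref{thm:protocol}, let $d\ge\log n$ and $\lambda\tau_i\ge\log^4n$. Then
\[
c\min\{1,q\tau_i\}\le1-c_i^*\le C\,q\tau_i\log\Bigl(2+\frac1{q\tau_i}\Bigr),
\]
where $c$ depends only on $\mathbf Q$, and $C$ only on $K$ and $M$. Thus, for fixed $K$ and $\mathbf Q$, we have $c_i^*\to1$ if and only if $q\tau_i\to0$.
\end{corollary}

\begin{proof}
The lower bound follows from \eqref{eq:conv2} and the properties of $\varphi$. For the upper bound, take $T=\tau_i$ in Theorem~\ref{thm:protocol}, so that $\hat T\le3\tau_i$.
\end{proof}

\begin{remark}
Let $A_i$ be the smallest $T$ that satisfies the freshness condition \eqref{eq:fresh} alone. Under \eqref{eq:fresh} we have $T\ge1/\lambda$, and \eqref{eq:detect} follows from $e^{\lambda T/(\delta d)}-1\ge\lambda/\mu$. Hence
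\[
A_i\le\tau_i\le\max\Bigl\{A_i,\ \frac{\delta d}\lambda\log\Bigl(1+\frac\lambda\mu\Bigr)\Bigr\}.
\]
Freshness therefore determines the tracking time as long as the product $\delta d$ of noise and degree is small enough.
\end{remark}

\section{Asymptotic Analysis Insights}\label{sec:insights}

We now evaluate the tracking time for a) generalized rings and tori, b) the best topology of a given degree, and c) the FC network.

\subsection{Results for Generalized Rings and Tori}

Place $n=N^k$ nodes on the torus $\mathbb Z_N^k$. Join two nodes if their cyclic distance is at most $r_0$ in every coordinate, where $r_0$ is an integer with $1\le r_0<N/2$. The degree is $d=(2r_0+1)^k-1$, and $k=1$ gives the generalized ring of \cite{Rings}.

\begin{corollary}\label{cor:torus}
Fix $k$, $\lambda$, $\lambda_s$, and a nontrivial channel, and let $d=n^{\alpha+o(1)}$ with $\alpha\in[0,1]$. Then $\tau_i=n^{E_k(\alpha)+o(1)}$, where
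\[
E_k(\alpha)=\max\Bigl\{\tfrac{1-\alpha}{k+1},\ \min\bigl\{\alpha,\ \max\{\tfrac13,\tfrac{2-\alpha}{k+3}\}\bigr\}\Bigr\}.
\]
For $q=n^{-s}$, one protocol makes the accuracy of all nodes tend to $1$ if $s>E_k(\alpha)$, whereas $c_i^*\to\pi_{\max}$ if $s<E_k(\alpha)$.
\end{corollary}

\begin{proof}
Cut each coordinate into intervals of between $r_0/6$ and $(r_0+1)/2$ points. Take the resulting boxes as cells, and join boxes that touch. This shows that the graph is $18^k$-clique-tiled. For $r\ge1$, the ball size $V_i(r)$ has order $\min\{n,dr^k\}$.

Let $T=n^x$ with $x>0$. Condition \eqref{eq:fresh} has its threshold at $x=(1-\alpha)/(k+1)$. If $x>\alpha$, the exponential in \eqref{eq:detect} is superpolynomial and the condition holds. If $x<\alpha$, the left-hand side of \eqref{eq:detect} is
\[
n^{3x+\min\{1,\alpha+kx\}-2+o(1)} .
\]
Its exponent changes sign at $x=\max\{1/3,(2-\alpha)/(k+3)\}$. This gives $E_k$, and Theorems~\ref{thm:converse} and~\ref{thm:protocol} give the remaining claims.
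\end{proof}

For the generalized ring there are four regimes:
\begin{equation}
E_1(\alpha)=\begin{cases}
(1-\alpha)/2, & 0\le\alpha\le1/3,\\
\alpha, & 1/3\le\alpha\le2/5,\\
(2-\alpha)/4, & 2/5\le\alpha\le2/3,\\
1/3, & 2/3\le\alpha\le1.
\end{cases}
\end{equation}
In the first regime, travel time dominates and the exponent is that of the age \cite{Rings}. In the second, an updated node needs more time to be heard by its own neighborhood than the news needs to travel, so added links are harmful. In the third, it is faster to pool weak evidence from a long arc of the ring. In the fourth, this arc is the whole ring.

For example, a source with $q=n^{-0.37}$ can be tracked almost perfectly with degree $n^{1/3}$ or $n^{2/3}$. With the intermediate degree $n^{2/5}$, every protocol is asymptotically no better than a constant guess. For $k\ge2$, the minimum of $E_k$ is $1/(k+2)$, attained at $\alpha=1/(k+2)$. A planar network with $n^{1/4}$ neighbors per node thus outperforms both the nearest-neighbor torus and the FC network by a polynomial factor.

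\begin{remark}
Suppose that a packet consists of $B=o(\log n)$ bits, each sent over a fixed BSC with $0<\epsilon\le1/4$. Then $\kappa\le2\epsilon^{-B}$, so $\delta=n^{-o(1)}$ and the calculation above is unchanged. The protocol needs only one of the bits. Hence no header or code of sublogarithmic length changes the exponents.
\end{remark}

\subsection{The Best Topology of a Given Degree}

Since the converse holds on every graph, we can optimize over all topologies, whether clique-tiled or not.

\begin{corollary}\label{cor:degree}
Fix $\lambda$, $\lambda_s$, and a nontrivial channel. For $\log^3n\le d_0\le n-1$, define
\[
\tau^*=\begin{cases}d_0\log(2n/d_0^3), & d_0\le n^{1/3},\\ n^{1/3}, & d_0>n^{1/3}.\end{cases}
\]
Let $n\to\infty$. There are networks of minimum degree at least $d_0$, and protocols on them, whose accuracy tends to $1$ at all nodes if and only if $q\tau^*\to0$. If $q\tau^*\to\infty$, then $c_i^*\to\pi_{\max}$ at every node of every such network.
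\end{corollary}

\begin{proof}
With $n$ in place of $V_i(\lambda T)$, condition \eqref{eq:detect} reads
\begin{equation}\label{eq:full}
T^2d\,\bigl(e^{\lambda T/(\delta d)}-1\bigr)\ge n/\lambda_s^2 .
\end{equation}
For $x=\lambda T/(\delta d)$, this says that $x^2(e^x-1)$ is at least a constant times $n/d^3$. Its smallest solution $T$ has order $\tau^*$ whenever $d$ has order $d_0$. The left-hand side of \eqref{eq:full} is nonincreasing in $d$, and $V_i\le n$. Hence $\tau_i=\Omega(\tau^*)$ in every network with $d\ge d_0$, and Theorem~\ref{thm:converse} gives both negative statements.

Conversely, we may take $d_0$ to be an integer. Split the nodes into cells of sizes between $d_0+1$ and $2d_0+1$, and let $H$ be a balanced binary tree on the cells. Join nodes that lie in equal or adjacent cells. This graph is $8$-clique-tiled, has $d_0\le d\le8d_0+3$, and has diameter $O(\log n)$. Since $\tau^*=\Omega(\log^4n)$, we get $\max_i\tau_i=O(\tau^*)$. Theorem~\ref{thm:protocol} then applies with $\hat T=O(\tau^*)$.
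\end{proof}

\subsection{Source Pushes Versus Gossip}

Finally, we return to the topology of \cite{TBG} and allow all parameters to vary with $n$.

\begin{corollary}\label{cor:fc}
In the FC network, $2^{-1/3}T_0\le\tau_i\le T_0$, where
\[
T_0=\max\Bigl\{\frac1\lambda,\ \frac1{\lambda_s},\ \Bigl(\frac{\delta n}{\lambda\lambda_s^2}\Bigr)^{1/3}\Bigr\}.
\]
\end{corollary}

\begin{proof}
For $T\ge1/\lambda$, the two conditions are $\lambda_sT\ge1$ and $(\lambda_sT)^2(1-1/n)(e^\eta-1)\ge1$, where $\eta=\lambda T/(\delta(n-1))$. Both hold at $T_0$, because $e^\eta-1\ge\eta$. Conversely, at $T=\tau_i$ we have
\[
\frac{\lambda\lambda_s^2T^3}{\delta n}=(\lambda_sT)^2\Bigl(1-\frac1n\Bigr)\eta\ge\frac12 .
\]
This follows from the second condition if $\eta\le1$, and from the first if $\eta>1$. Also $\tau_i\ge\max\{1/\lambda,1/\lambda_s\}$.
\end{proof}

For fixed rates and noise, $T_0$ has order $n^{1/3}$, as in the static lower bound of \cite{BFKN}. Corollary~\ref{cor:threshold} shows that, in our model, this order is attained over every fixed nontrivial channel. While the third term dominates, doubling $\lambda_s$ reduces $T_0$ as much as quadrupling $\lambda$. The advantage of source pushes observed in \cite{TBG} for one acceptance rule thus has a counterpart under noise that holds for optimal protocols.

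\section{Conclusion and Future Work}\label{sec:conclusion}

We introduced an explicit tracking time for gossip networks with noisy anonymous links. It limits every protocol on every connected graph. On clique-tiled graphs with separated channels it is attained up to a constant factor, provided that the degree is at least $\log n$ and the tracking time is at least $\log^4n$ gossip times. Without these two size conditions, it is attained up to polylogarithmic factors. The formula adds a detectability condition to the known freshness condition, and this condition can make a better-connected network polynomially worse.

Several questions remain. We have not shown that the converse is tight outside the clique-tiled class, and random regular graphs of polynomial degree are a natural next case. The converse uses anonymity, so links that reveal the sender or acknowledge delivery need a separate analysis. It would also be useful to remove the logarithmic losses in Theorem~\ref{thm:protocol}, and to attain the tracking time without a common clock or knowledge of the graph.

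\begin{thebibliography}{99}

\bibitem{YatesGossip} R. D. Yates, ``The age of gossip in networks,'' in \emph{Proc. IEEE ISIT}, 2021, pp. 2984--2989.

\bibitem{Buyukates} B. Buyukates, M. Bastopcu, and S. Ulukus, ``Version age of information in clustered gossip networks,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 3, no. 1, pp. 85--97, 2022.

\bibitem{Grid} A. Srivastava and S. Ulukus, ``Age of gossip on a grid,'' in \emph{Proc. Allerton Conf.}, 2023.

\bibitem{Rings} A. Srivastava and S. Ulukus, ``Age of gossip on generalized rings,'' arXiv:2308.12266, 2023.

\bibitem{MM} T. J. Maranzatto and M. Michelen, ``Age of gossip from connective properties via first passage percolation,'' arXiv:2409.12710, 2024.

\bibitem{Survey} P. Kaswan, P. Mitra, A. Srivastava, and S. Ulukus, ``Age of information in gossip networks: A friendly introduction and literature survey,'' \emph{IEEE Trans. Commun.}, vol. 73, no. 8, pp. 6200--6220, 2025.

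\bibitem{TBG} E. Tekez, M. Bastopcu, and S. Gezici, ``Characterizing information accuracy in timeliness-based gossip networks,'' arXiv:2603.02197, 2026.

\bibitem{Mutations} P. Kaswan and S. Ulukus, ``Misinformation spread in gossip networks: The influence of transmission mutations,'' \emph{IEEE Trans. Commun.}, vol. 73, no. 9, pp. 7711--7723, 2025.

\bibitem{Degradation} T. J. Maranzatto, A. Srivastava, and S. Ulukus, ``Information degradation and misinformation in gossip networks,'' arXiv:2501.13086, 2025.

\bibitem{Breathe} O. Feinerman, B. Haeupler, and A. Korman, ``Breathe before speaking: Efficient information dissemination despite noisy, limited and anonymous communication,'' arXiv:1311.3425, 2013.

\bibitem{BFKN} L. Boczkowski, O. Feinerman, A. Korman, and E. Natale, ``Limits for rumor spreading in stochastic populations,'' arXiv:1712.08507, 2017.

\bibitem{Clementi} A. Clementi, L. Gual\`a, E. Natale, F. Pasquale, G. Scornavacca, and L. Trevisan, ``Consensus needs broadcast in noiseless models but can be exponentially easier in the presence of noise,'' arXiv:1807.05626, 2018.

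\bibitem{DArchivio} N. D'Archivio, A. Korman, E. Natale, and R. Vacus, ``Fast and robust information spreading in the noisy PULL model,'' arXiv:2411.02560, 2024.

\bibitem{Ingster} Yu. I. Ingster, ``Some problems of hypothesis testing leading to infinitely divisible distributions,'' \emph{Math. Methods Statist.}, vol. 6, no. 1, pp. 47--69, 1997.

\bibitem{DJ} D. Donoho and J. Jin, ``Higher criticism for detecting sparse heterogeneous mixtures,'' \emph{Ann. Statist.}, vol. 32, no. 3, pp. 962--994, 2004.

\bibitem{Rabin} M. O. Rabin, ``Randomized Byzantine generals,'' in \emph{Proc. IEEE FOCS}, 1983, pp. 403--409.

\bibitem{vN} J. von Neumann, ``Probabilistic logics and the synthesis of reliable organisms from unreliable components,'' in \emph{Automata Studies}. Princeton Univ. Press, 1956, pp. 43--98.

\bibitem{Jacod} J. Jacod, ``Multivariate point processes: Predictable projection, Radon--Nikodym derivatives, representation of martingales,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol. 31, pp. 235--253, 1975.

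\end{thebibliography}

\end{document}
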